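# The Regret Theorem for HEGA

Claude

*Autonomous unpublished manuscript*

### Two Counterexamples and Short Proofs of Two Corrected Statements

## Abstract

We examine the main theorem of Graia's paper on the HEGA optimizer, which asserts $O(\sqrt T)$ regret in online convex optimization. The theorem is false as stated, so it has no proof at full strength. For every admissible choice of hyperparameters, HEGA has linear regret on one fixed linear loss over a triangle, and on a periodic sequence of linear losses over an interval. We give short proofs of two corrected statements. If the step metric is replaced by its running maximum and the projection is taken in that metric, the claimed rate holds under the original assumptions, with any constant momentum and with stochastic gradients. Neither change suffices alone. For the unmodified optimizer, the rate holds on a box when the loss is fixed, smooth and convex and the gradients are exact.

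**Keywords:** online convex optimization; regret; adaptive preconditioning; momentum; gradient alignment; counterexample.

## 1 Introduction

Regret proofs for adaptive gradient methods usually rest on two properties. The projection uses the same metric as the step, and that metric grows with time. Together these make the squared distances to a comparator telescope. A method that adjusts its step to the recent trajectory can lose both properties even when its preconditioner stays between positive constants.

HEGA [8] is such a method. It mixes an AMSGrad preconditioner with a scalar secant preconditioner, and the alignment of consecutive gradients controls both the mixture and the step length. Its main guarantee, Theorem 12 of [8], is that the schedule $\eta_t=\eta/\sqrt t$ gives

$$R(T)=O(\sqrt T)$$

on a bounded convex domain with bounded gradients and bounded gradient drift.

We cannot give a simpler proof of that statement, because it is false. Theorem 6 gives two counterexamples, one for each lost property. Both use exact gradients and linear losses, and both work for all hyperparameters, including the defaults of [8].

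The rate can be recovered in two ways. Theorem 7 keeps the full class of problems and changes the last line of the algorithm. Its proof is one potential inequality summed over time. It needs no ghost iterate, step size envelopes, comparison between preconditioners, or weighted AMSGrad sum, all of which appear in the argument of [8]. Theorem 8 keeps the algorithm and restricts the problem to a fixed smooth convex loss on a box. Its proof is an induction with two cases.

In summary, we disprove the stated theorem, isolate two independent causes, and prove two corrected versions. No lemma of [8] and no earlier regret bound is assumed.

## 2 Related Work

The telescoping analysis of projected online gradient descent is due to Zinkevich [12], and Duchi, Hazan and Singer [7] developed it for adaptive metrics. Bansal and Gupta [2] present such arguments through potential functions, as we do here.

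Reddi, Kale and Kumar [10] used periodic linear losses to refute the regret claim for Adam, and proposed the running maximum of AMSGrad as a remedy. Savarese [11] later refuted and corrected the claim for AdaBound. Heilman and Mohanty [9] extended the Adam counterexample to all decay parameters. They compute the limiting drift for a zero sum sequence of period three and then perturb one slope. Our one dimensional example follows that plan. Their mechanism is an oscillating second moment, which the AMSGrad buffer in HEGA removes, so we use a different sequence that makes the alignment score oscillate.

The danger of combining a scaled step with a Euclidean projection is classical [3]. Chen et al. [6, Proposition 1] exhibit it for an AMSGrad type method on a linear program in two variables. Our triangle adapts their example to every parameter setting of HEGA.

The closest positive results are those of Caldas, Belo and Soares [5] and of Alacaoglu, Malitsky, Mertikopoulos and Cevher [1]. The first paper proves $O(\sqrt T)$ regret for a cosine modulated AMSGrad after forcing the steps to decrease, using a weighted projection, and removing momentum. Our repair uses the first two ideas and retains momentum. The second paper gives the simplest analysis of projected AMSGrad with constant momentum that we know, and our identity (7) is a rearrangement of its Lemma 1. That analysis estimates three terms separately and finishes with a summation lemma requiring $\beta_1^2<\beta_2$. We put the momentum into the potential and use the stabilizer $\epsilon_p$ in place of that lemma. The price is a constant involving $1/\epsilon_p$, as in [8], whereas [1] obtains a finer data dependent bound.

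For a fixed objective, rates for scaled gradient projection methods are known; see Bonettini and Prato [4]. Theorem 8 uses the familiar pairing of a descent inequality with a bound on the optimality gap, and treats momentum as a small error in the gradient.

## 3 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_Q^2=\langle Qx,x\rangle$. The projections onto $\mathcal X$ in these norms are $\mathrm{Proj}_{\mathcal X}$ and $\mathrm{Proj}^{(Q)}_{\mathcal X}$. Squares, roots, reciprocals and maxima of vectors act on each coordinate, and $\odot$ is the coordinatewise product. A *box* is a product of compact intervals. On a box, both projections are coordinatewise clipping whenever $Q$ is diagonal and positive definite.

### 3.1 Problem Setting and Assumptions

**Assumption 1 (Convex domain).** The set $\mathcal X\subset\mathbb R^d$ is nonempty, closed and convex, with diameter at most $D$, where $D>0$. Every $f_t$ is convex on $\mathcal X$.

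**Assumption 2 (Stochastic gradients).** The vector $g_t$ received in round $t$ has conditional mean $\nabla f_t(x_{t-1})$ given the past, and $\|g_t\|_\infty\le G_\infty$ almost surely. We put $G=\sqrt d\,G_\infty$.

**Assumption 3 (Smoothness).** The gradient of $f$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 4 (Gradient drift).** On $\mathcal X$ we have $\|\nabla f_t-\nabla f_{t-1}\|\le\Delta$.

These correspond to Assumptions 1, 2, 3 and 6 of [8]. Gradients are *exact* if $g_t=\nabla f_t(x_{t-1})$. The regret is

$$R(T)=\sum_{t=1}^T f_t(x_{t-1})-\inf_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$

### 3.2 Algorithmic Quantities

Hyperparameters are *admissible* if $\beta_1,\beta_2,\gamma\in[0,1)$, $\alpha\ge1$, and $\eta,\lambda_p,\delta_0,\epsilon_c,\epsilon_q,\epsilon_p>0$. We abbreviate $\beta=\beta_1$. The initial values are $x_{-1}=x_0\in\mathcal X$, $g_0=m_0=v_0=\hat v_0=0$, $C_0=0$ and $V_0=\delta_0$. The moments are

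$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t).$$

With $s_t=x_{t-1}-x_{t-2}$, the alignment and curvature signals are

$$c_t=\frac{\langle g_t,g_{t-1}\rangle}{\|g_t\|\|g_{t-1}\|+\epsilon_c},\qquad C_t=\gamma C_{t-1}+(1-\gamma)c_t,$$

$$H_t=\frac{\langle g_t-g_{t-1},s_t\rangle}{\|s_t\|^2+\epsilon_q},\qquad V_t=\gamma V_{t-1}+(1-\gamma)\max\{H_t,\delta_0\}.$$

With $\lambda_t=1-|C_t|^{\lambda_p}$, the effective preconditioner is the vector

$$P_t=\frac{\lambda_t}{\sqrt{\hat v_t}+\epsilon_p\mathbf 1}+\frac{1-\lambda_t}{\sqrt{V_t}+\epsilon_p}\,\mathbf 1. \tag{1}$$

## 4 The HEGA Optimizer and Its Monotone Variant

HEGA subtracts $\eta_t\alpha^{C_t}P_t\odot m_t/(1-\beta^t)$ from the current point and applies the Euclidean projection. For $\eta_t=\eta/\sqrt t$, we collect every factor that multiplies $m_t$ into one diagonal *step metric* $Q_t$. The update of [8] is then

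$$Q_t=\frac{(1-\beta^t)\sqrt t}{\eta\,\alpha^{C_t}}\operatorname{diag}(P_t)^{-1},\qquad x_t=\mathrm{Proj}_{\mathcal X}\big(x_{t-1}-Q_t^{-1}m_t\big). \tag{2}$$

*Monotone HEGA* computes $Q_t$ by the same formulas. It starts from $\hat Q_0=0$ and uses

$$\hat Q_t=\max(\hat Q_{t-1},Q_t),\qquad x_t=\mathrm{Proj}^{(\hat Q_t)}_{\mathcal X}\big(x_{t-1}-\hat Q_t^{-1}m_t\big), \tag{3}$$

where the maximum is entrywise. On a box, the only change is one extra coordinatewise maximum, and each iteration still costs $O(d)$.

## 5 Theoretical Results

We begin with the size of the step metric, continue with the counterexamples, and end with the two corrected statements. The appendix contains all proofs.

### 5.1 Boundedness of the Step Metric

**Lemma 5 (Size of the step metric).** *Under Assumption 2, along any sequence of iterates,*

$$q_-\sqrt t\,I\preceq Q_t\preceq\hat Q_t\preceq q_+\sqrt t\,I,$$

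*where*

$$q_-=\frac{(1-\beta)\epsilon_p}{\eta\alpha},\qquad q_+=\frac{\alpha(\epsilon_p+M)}{\eta},\qquad M^2=\max\Big\{G_\infty^2,\ \delta_0,\ \frac{G}{\sqrt{\epsilon_q}}\Big\}.$$

### 5.2 Failure of the Stated Regret Bound

Theorem 12 of [8] asserts that (2) has $R(T)=O(\sqrt T)$ under Assumptions 1, 2 and 4. Each part of the next theorem contradicts it.

**Theorem 6 (Linear regret of HEGA).** *Fix any admissible hyperparameters, and run (2) with exact gradients. Both of the following instances satisfy Assumptions 1–4.*

*(a) There are a triangle $\mathcal X\subset\mathbb R^2$, a point $x_0\in\mathcal X$ and a fixed linear loss for which $R(T)=\kappa T$ for all $T$, with $\kappa>0$. The same holds if $Q_t$ is replaced by $\hat Q_t$ while the projection remains Euclidean.*

*(b) Let $\mathcal X=[0,1]$ and $0<b<\sqrt{\delta_0}$. There is $a\in(0,b)$ such that the linear losses with slopes $a,-b,0,a,-b,0,\dots$ give $R(T)/T\to(b-a)/3>0$ from every starting point.*

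Part (a) shows that the running maximum alone is insufficient. In one dimension all weighted projections are Euclidean, so part (b) shows that the weighted projection alone is insufficient. The proof of (a) also refutes the $O(\log T)$ bound that [8] states for strongly convex losses.

One decisive error in the original argument is its Lemma 19. With unit weights and identity metrics, that lemma claims that all sequences in $\mathcal X$ satisfy

$$\sum_{t=1}^T\big(\|z_{t-1}-x^*\|^2-\|\tilde z_t-x^*\|^2\big)\le\|z_T-x^*\|^2+\|z_0-x^*\|^2.$$

Taking $z_t=z\ne x^*$ and $\tilde z_t=x^*$ turns this into $T\le2$.

### 5.3 Regret Bound for Online Convex Optimization

With both changes, the claimed rate holds for all the problems covered by the original statement. Assumption 4 is not needed.

**Theorem 7 (Regret of monotone HEGA).** *Let Assumptions 1 and 2 hold, fix any admissible hyperparameters, and run (3). Put*

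$$B_T=\frac{\beta GD}{1-\beta}+\left(\frac{dD^2q_+}{2}+\frac{G^2}{(1-\beta)^2q_-}\right)\sqrt T.$$

*With exact gradients, $R(T)\le B_T$. With stochastic gradients, $\mathbb E R(T)\le B_T+GD\sqrt T$.*

### 5.4 Regret Bound for Stationary Objectives

The experiments in [8] use fixed objectives, boxes and exact gradients. For smooth convex objectives in that setting, the algorithm needs no repair.

**Theorem 8 (Regret of unmodified HEGA).** *Let $\mathcal X$ be a box, let $f_t=f$ for all $t$, and let Assumptions 1–3 hold with exact gradients. For any admissible hyperparameters there is a constant $K$ such that the iterates of (2) satisfy*

$$f(x_t)-\min_{\mathcal X}f\le\frac K{\sqrt t}\quad(t\ge1),\qquad R(T)\le GD+2K\sqrt T.$$

By Theorem 6(a), the box cannot be replaced by an arbitrary compact convex set. By Theorem 6(b), the fixed loss cannot be replaced by losses with drift at most $\Delta$ for any $\Delta>0$, since that example has drift less than $2b$ and $b$ may be arbitrarily small.

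## 6 Discussion and Future Work

Uniform bounds on a preconditioner do not control online regret. In Theorem 6(b), the weight given to a gradient is correlated with its sign, so the iterates follow a weighted sum of gradients that points the wrong way. A running maximum over the whole step metric prevents this. For a fixed smooth loss on a box, descent does the work of telescoping, and the uniform bounds suffice.

These results have limitations. The examples concern worst case behavior as $T\to\infty$, and their regret per round can be small. They do not contradict the benchmarks of [8]. Monotone HEGA never increases a coordinate's step size, so it gives up part of the intended benefit of alignment, and we have not tested it numerically. We also do not address the constant step results of [8], its Theorems 15 and 16 and Corollary 17.

We leave open whether Theorem 8 survives without smoothness or with gradient noise. The i.i.d. counterexample for Adam in [9] is a natural starting point for the second question.

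## Appendix: Proofs of Theoretical Results

Write $d_t=x_{t-1}-x_t$, and note that $\|m_t\|\le G$ by induction. If $x_t=\mathrm{Proj}^{(Q)}_{\mathcal X}(x_{t-1}-Q^{-1}m_t)$, the first order optimality condition for the projection is

$$\langle m_t,x_t-u\rangle\le\langle Qd_t,x_t-u\rangle\qquad\text{for all }u\in\mathcal X. \tag{4}$$

### A. Proof of boundedness

*Proof of Lemma 5.* Cauchy–Schwarz gives $|c_t|\le1$. Hence $|C_t|\le1$, $\lambda_t\in[0,1]$ and $\alpha^{C_t}\in[\alpha^{-1},\alpha]$. Also

$$H_t\le\frac{2G\|s_t\|}{\|s_t\|^2+\epsilon_q}\le\frac G{\sqrt{\epsilon_q}},$$

so $V_t$ and all entries of $\hat v_t$ lie in $[0,M^2]$. By (1), every entry of $P_t$ lies between $(M+\epsilon_p)^{-1}$ and $\epsilon_p^{-1}$. Since $1-\beta\le1-\beta^t\le1$, the bounds on $Q_t$ follow. The upper bound increases with $t$, so it also holds for $\hat Q_t$. ∎

The Euclidean projection is nonexpansive, so the iterates of (2) satisfy

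$$\|d_t\|\le\|Q_t^{-1}m_t\|\le\frac G{q_-\sqrt t}. \tag{5}$$

### B. Proofs of linear regret

*Proof of Theorem 6(a).* Let $g=(1,2)$ and $f(x)=\langle g,x\rangle$. First evaluate the quantities of Section 3.2 with every gradient equal to $g$ and every iterate equal to $0$. This gives

$$m_t=(1-\beta^t)g,\qquad \sqrt{\hat v_t}=\sqrt{1-\beta_2^t}\;g,\qquad V_t=\delta_0,\qquad 0\le C_t\uparrow\frac5{5+\epsilon_c}<1.$$

Thus $\lambda_t$ is positive and has a positive limit. By (1), the ratios $P_{t,1}/P_{t,2}$ exceed $1$ and converge to a limit that exceeds $1$. Their infimum $\rho$ therefore satisfies $\rho>1$.

Let $\mathcal X$ be the triangle with vertices $0$, $(0,1)$ and $(2,-\rho)$, and let $x_0=0$. The vector $P_t\odot g=(P_{t,1},2P_{t,2})$ has nonnegative inner product with each vertex, and hence with every point of $\mathcal X$. Every negative multiple of it therefore has Euclidean projection $0$. By induction, HEGA produces exactly the quantities above and $x_t=0$ for all $t$. Since $\min_{\mathcal X}f=2-2\rho$,

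$$R(T)=2(\rho-1)T.$$

The assumptions hold with $G_\infty=2$ and $L=\Delta=0$.

The argument used only that the second diagonal entry of $Q_t$ is at least $\rho$ times the first. Running maxima preserve this inequality, which proves the statement about $\hat Q_t$. ∎

The iterates also stay at $0$ if we use any other positive schedule $\eta_t$ and add $\frac\mu2\|x\|^2$ to $f$, because the gradient at $0$ is unchanged. The derivative at $0$ along $(2,-\rho)$ is still negative, so the regret is linear for this strongly convex loss too.

*Proof of Theorem 6(b).* For now let $0<a\le b$. The assumptions hold with $G_\infty=b$, $L=0$ and $\Delta=a+b$.

*Step 1: the limiting cycle.* Put

$$N=1+\beta+\beta^2,\qquad z=\frac{ab}{(ab+\epsilon_c)(1+\gamma+\gamma^2)}\in(0,1).$$

The raw alignment $c_t$ equals $-ab/(ab+\epsilon_c)$ when $t\equiv2\pmod3$ and vanishes otherwise. Summing geometric series gives the following limits along each residue class.

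| $t \bmod 3$ | $g_t$ | $\lim C_t$ | $\lim Nm_t$ |
|---|---|---|---|
| $1$ | $a$ | $-\gamma^2z$ | $a-\beta^2b$ |
| $2$ | $-b$ | $-z$ | $\beta a-b$ |
| $0$ | $0$ | $-\gamma z$ | $\beta(\beta a-b)$ |

By (5), $s_t\to0$, so $H_t\to0$ and $V_t\to\delta_0$. Also $\hat v_t\uparrow\bar v:=\sup_tv_t\le b^2<\delta_0$. Set

$$A=\frac1{\sqrt{\bar v}+\epsilon_p},\qquad B=\frac1{\sqrt{\delta_0}+\epsilon_p},\qquad \varphi(r)=\alpha^{-r}\big(A-(A-B)r^{\lambda_p}\big).$$

Since $A>B>0$ and $\alpha\ge1$, the function $\varphi$ is strictly decreasing on $[0,1]$. Along a residue class with $C_t\to-r$, we have $\alpha^{C_t}P_t\to\varphi(r)$. The unprojected steps $w_t=Q_t^{-1}m_t$ therefore satisfy

$$w_{3k+1}+w_{3k+2}+w_{3k+3}=\frac{\eta\,(S(a)+o(1))}{N\sqrt{3k}}, \tag{6}$$

where

$$S(a)=\varphi(\gamma^2z)(a-\beta^2b)+\big(\varphi(z)+\beta\varphi(\gamma z)\big)(\beta a-b).$$

*Step 2: the sign of the drift.* At $a=b$,

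$$S(b)=b(1-\beta)\Big[\varphi(\gamma^2z)-\varphi(z)+\beta\big(\varphi(\gamma^2z)-\varphi(\gamma z)\big)\Big]>0.$$

Each $v_t$ is a $1$-Lipschitz function of $a^2$, and hence so is $\bar v$. Thus $S$ is continuous in $a$, and we may fix $a\in(0,b)$ with $S(a)>0$.

*Step 3: the iterates.* By (5) and (6), there are constants $\sigma,\sigma'>0$ such that for all large $k$,

$$x_{3k+3}\le\max\Big\{x_{3k}-\frac\sigma{\sqrt k},\ \frac{\sigma'}{\sqrt k}\Big\}.$$

Indeed, if none of $x_{3k+1},x_{3k+2},x_{3k+3}$ is $0$, then $x_t\le x_{t-1}-w_t$ at all three steps, which gives the first bound. Otherwise (5) gives the second.

Fix $\tau>0$. Eventually $\sigma'/\sqrt k<\tau$, and since $\sum k^{-1/2}$ diverges, $x_{3k}$ then falls below $\tau$ and stays there. Together with (5), this shows $x_t\to0$. The algorithm's total loss is therefore $o(T)$. The best fixed point has total loss $-(b-a)T/3+O(1)$, so $R(T)/T\to(b-a)/3$. ∎

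### C. Proof of the regret bound

*Proof of Theorem 7.* Fix $u\in\mathcal X$ and define

$$a_t=\langle m_t,x_t-u\rangle,\qquad \Phi_t=\frac12\|x_t-u\|_{\hat Q_t}^2-\frac\beta{1-\beta}\,a_t.$$

Then $\Phi_0=0$ and $\Phi_T\ge-\beta GD/(1-\beta)$. Pairing $(1-\beta)g_t=m_t-\beta m_{t-1}$ with $x_{t-1}-u$ gives

$$\langle g_t,x_{t-1}-u\rangle=\frac\beta{1-\beta}(a_t-a_{t-1})+a_t+\frac{\langle m_t,d_t\rangle}{1-\beta}. \tag{7}$$

We bound $a_t$ by (4), and the last term by Young's inequality and Lemma 5:

$$a_t\le\langle\hat Q_td_t,x_t-u\rangle=\frac12\|x_{t-1}-u\|^2_{\hat Q_t}-\frac12\|x_t-u\|^2_{\hat Q_t}-\frac12\|d_t\|^2_{\hat Q_t},$$

$$\frac{\langle m_t,d_t\rangle}{1-\beta}\le\frac12\|d_t\|^2_{\hat Q_t}+\frac{G^2}{2(1-\beta)^2q_-\sqrt t}.$$

The terms in $d_t$ cancel. Since $\hat Q_t-\hat Q_{t-1}\succeq0$ and $\|x_{t-1}-u\|\le D$, we obtain

$$\langle g_t,x_{t-1}-u\rangle\le\Phi_{t-1}-\Phi_t+\frac{D^2}2\operatorname{tr}(\hat Q_t-\hat Q_{t-1})+\frac{G^2}{2(1-\beta)^2q_-\sqrt t}.$$

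Sum over $t$, using $\operatorname{tr}\hat Q_T\le dq_+\sqrt T$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Almost surely, for all $u\in\mathcal X$ at once,

$$\sum_{t=1}^T\langle g_t,x_{t-1}-u\rangle\le B_T.$$

With exact gradients, convexity now gives $R(T)\le B_T$.

In general, put $\xi_t=\nabla f_t(x_{t-1})-g_t$. Convexity gives

$$R(T)\le B_T+\sum_{t=1}^T\langle\xi_t,x_{t-1}-x_0\rangle+D\,\Big\|\sum_{t=1}^T\xi_t\Big\|.$$

The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\mathbb E\|g_t\|^2\le G^2$. The middle term has mean zero. By orthogonality, the last term has mean at most $GD\sqrt T$. ∎

### D. Proof for stationary objectives

*Proof of Theorem 8.*

*Step 1: momentum tracks the gradient.* The error $e_t=\nabla f(x_t)-m_t$ satisfies $\|e_0\|\le G$ and

$$e_t=\beta e_{t-1}+\nabla f(x_t)-\nabla f(x_{t-1}).$$

Unroll this recursion, and use smoothness, (5), and $t/(t-j)\le j+1$ for $0\le j<t$. This gives

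$$\sqrt t\,\|e_t\|\le G\sqrt t\,\beta^t+\frac{LG}{q_-}\sum_{j\ge0}\beta^j\sqrt{j+1}\le E$$

for a constant $E$ independent of $t$.

*Step 2: two uses of the projection.* Since $\mathcal X$ is a box, (4) holds with $Q=Q_t$. By convexity, for every $u\in\mathcal X$,

$$f(x_t)-f(u)\le\langle m_t+e_t,x_t-u\rangle\le\langle Q_td_t+e_t,x_t-u\rangle.$$

Put $F_t=f(x_t)-\min_{\mathcal X}f$ and $r_t=t\|d_t\|$. Take $u$ to be a minimizer, and then take $u=x_{t-1}$. With Lemma 5, these choices give

$$F_t\le\frac{D(q_+r_t+E)}{\sqrt t},\qquad F_t\le F_{t-1}-\frac{r_t(q_-r_t-E)}{t^{3/2}}. \tag{8}$$

*Step 3: induction.* Choose $r>0$ so large that $K:=D(q_+r+E)$ satisfies

$$F_1\le K\le r(q_-r-E).$$

This is possible because $K$ grows linearly in $r$ and the right side grows quadratically.

The bound $F_t\le K/\sqrt t$ holds at $t=1$. Let $t\ge2$ and assume it at $t-1$. If $r_t\le r$, the first inequality in (8) proves it at $t$. If $r_t>r$, then $r_t(q_-r_t-E)\ge K$, and the second inequality gives

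$$F_t\le\frac K{\sqrt{t-1}}-\frac K{t^{3/2}}\le\frac K{\sqrt t}.$$

The last step uses $\sqrt{t/(t-1)}\le1+\frac1{2(t-1)}\le1+\frac1t$.

Finally, $F_0\le GD$ by convexity, so $R(T)=\sum_{t=0}^{T-1}F_t\le GD+2K\sqrt T$. ∎
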